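\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath, amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newenvironment{pf}{\par\noindent\textit{Proof:}\ }{\hfill$\Box$\par\smallskip}

\begin{document}

\title{Broadcast and Sub-group Secret Key Capacities\\ without Network Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ye and Reznik determined the secret key capacity of a pair-wise independent network in two cases. 1) The network is a star, and all of its terminals need the key. 2) The network is arbitrary, and two terminals need the key while the others help. We give a short, self-contained proof of both formulas for finite-alphabet sources, with strong secrecy. The entropy of a set of terminals is an additive function of the set plus half the weight of its cut. This identity gives optimal transmission rates in closed form, and it suffices for each terminal to announce one hash of its observations. The proof uses no flows, path packings or linear programming duality.
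\end{abstract}

\section{Introduction}

Maurer \cite{Mau93} and Ahlswede and Csisz\'ar \cite{AhlCsi93} showed that two terminals can turn correlated observations into a secret key by public discussion. Csisz\'ar and Narayan \cite{CsiNar04} allowed any number of terminals, and expressed the capacity as a linear program over the rates at which the terminals transmit.

Ye and Reznik \cite{YeRez07} studied networks in which each pair of terminals $i,j$ has its own source, independent of the others, with mutual information $w_{ij}$. Their main result consists of two capacity formulas. In the broadcast case, the network is a star centered at terminal 1, and the capacity for a key common to all terminals is $\min_i w_{1i}$. In the sub-group case, the capacity for two terminals helped by the rest is the weight of a minimum cut separating the two. To prove the second formula, they generate a key for every pair and relay random bits along a maximum flow with one-time pads. The max-flow min-cut theorem then matches the rate to an upper bound from \cite{CsiNar04}.

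Nitinawarat {\it et al.} \cite{NYBNR10} obtain the sub-group formula by packing edge-disjoint paths, which rests on Menger's theorem. Pathegama and Bhattacharya \cite{PatBha26} extend it to arbitrary finite sources, using the dual of the linear program in \cite{CsiNar04}, an uncrossing argument and a perturbation of the source. The broadcast formula also follows from \cite[Example 7]{CsiNar04}. The capacity for a key common to all terminals of a general network, left open in \cite{YeRez07}, was found in \cite{Cha08}, \cite{NYBNR10}; we do not treat it.

In this paper we reprove both formulas, for finite alphabets, and show that no optimization theorem is needed. Optimal transmission rates can be written down directly. In the sub-group case, a helper $i$ announces a hash of its observation $X_i$ at rate
\[
H(X_i)-\frac12\sum_{j\ne i}w_{ij},
\]
and each of the two designated terminals uses the same expression reduced by half the minimum cut. One identity (Lemma 3) verifies these rates and also evaluates the upper bound. A reader who accepts the results of \cite{CsiNar04} needs only Sections III--V. To keep the proof self-contained, Section II proves the two coding facts that we use. Their proofs are those already required for a single pair of terminals, with one added union bound over subsets. Section VI, which the capacity proofs do not use, shows that the same rates also work with pair-wise keys and XOR operations. Our protocols differ from those of \cite{YeRez07}, and we do not consider limits on the public transmission rate.

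The lemmas of Section II are known. The method of letting the key holders recover all the observations is due to \cite{CsiNar04}, and we implement it with random binning \cite{Cov75} and privacy amplification \cite{BBCM95}. Our contribution is the explicit choice of rates, which we have not seen elsewhere. The closest precedent is \cite[Theorem 8]{NitNar10}, where a single helper transmitting at no more than half its degree is a sufficient condition for tree packing to be optimal. Our choice was suggested by the way random local measurements attain a minimum cut in quantum networks \cite{HNQTWY16}. Half-edges are also familiar from undirected network coding \cite{LiLi04}.

\section{Preliminaries}

Let $M=\{1,\dots,m\}$, and let $X_1,\dots,X_m$ be random variables with finite alphabets. Terminal $i$ observes $X_i^n$, the $i$th component of $n$ independent copies of $(X_1,\dots,X_m)$. For $B\subseteq M$, write $X_B=(X_i:i\in B)$ and $B^c=M\setminus B$. For numbers $R_1,\dots,R_m$, write $R(B)=\sum_{i\in B}R_i$, and similarly for other letters. Logarithms are binary.

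The terminals take turns to send public messages. Each message depends on the sender's observations, its independent private randomness, and the earlier messages. Let $V$ denote all the messages. A group $A\subseteq M$, $|A|\ge2$, seeks a key $K\in\{1,\dots,N\}$. As $n\to\infty$, every terminal in $A$ must compute $K$ with vanishing error probability, and
\begin{equation}
\log N-H(K|V)\to0. \label{secrecy}
\end{equation}
The left side equals $[\log N-H(K)]+I(K;V)$, so (\ref{secrecy}) is uniformity together with strong secrecy. The capacity $C_{SK}(A)$ is the supremum of $\liminf\frac1n\log N$ over such sequences of protocols.

\begin{lemma}[\cite{Mau93}, \cite{AhlCsi93}]
If both $B$ and $B^c$ meet $A$, then $C_{SK}(A)\le I(X_B;X_{B^c})$.
\end{lemma}

\begin{pf}
Let $Z$ and $Z'$ be the observations and private randomness in $B$ and in $B^c$. If a message $F$ is a function of $Z$ and the earlier messages $V'$, then
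\[
I(Z;Z'|V')=I(Z,F;Z'|V')\ge I(Z;Z'|V',F).
\]
The same holds for a message from $B^c$. Hence $I(Z;Z'|V)\le I(Z;Z')=nI(X_B;X_{B^c})$. Next,
\[
H(K|V)\le I(Z;Z'|V)+H(K|Z,V)+H(K|Z',V).
\]
By Fano's inequality, each of the last two terms is at most $1+o(1)\log N$. Now apply (\ref{secrecy}) and divide by $n$.
\end{pf}

\begin{lemma}[\cite{CsiNar04}]
Suppose that
\begin{equation}
R(B)\ge H(X_B|X_{B^c})\quad\text{whenever }A\not\subseteq B. \label{SW}
\end{equation}
Then $C_{SK}(A)\ge H(X_M)-R(M)$. Every smaller positive rate is attained without interaction, with the error probability and the left side of (\ref{secrecy}) exponentially small in $n$.
\end{lemma}

\begin{pf}
Put $h=H(X_M)$. We may assume $h>R(M)$. Taking $B=\{i\}$ shows that $R_i\ge0$. For small $\epsilon>0$, let
\[
N_i=\lceil 2^{n(R_i+3\epsilon)}\rceil,\qquad
N=2^{\lfloor n(h-R(M)-(3m+2)\epsilon)\rfloor}.
\]
Let $p$ denote the distribution of $X_M^n$, and also its marginals. Let $T$ be the set of values $x=(x_1,\dots,x_m)$ of $X_M^n$ with
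\[
|\log p(x_B)+nH(X_B)|\le n\epsilon\quad\text{for all }B\subseteq M.
\]
By Hoeffding's inequality, $\tau=\Pr\{X_M^n\notin T\}$ is exponentially small.

Choose independent, uniformly random functions $f_i$ into $\{1,\dots,N_i\}$ and $g$ into $\{1,\dots,N\}$. Terminal $i$ announces $f_i(X_i^n)$, and the key is $K=g(X_M^n)$. Each terminal in $A$ finds a point of $T$ consistent with its own observations and the announcements, and applies $g$ to it.

{\it Agreement.} If the true value $x$ lies in $T$, an error requires another $x'\in T$ with the same announcements, for which the nonempty set $B=\{i:x_i'\ne x_i\}$ does not contain $A$. For a given $B$, the number of candidates $x'$ is at most
\[
\frac{p(x_{B^c})}{2^{-n(h+\epsilon)}}\le 2^{n(H(X_B|X_{B^c})+2\epsilon)}\le 2^{n(R(B)+2\epsilon)}.
\]
Each has the same announcements as $x$ with probability $\prod_{i\in B}N_i^{-1}\le2^{-n(R(B)+3\epsilon)}$. The average error probability is therefore at most $\tau+2^{m-n\epsilon}$.

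{\it Secrecy.} Fix the $f_i$, and let $v(x)$ be the announcements produced by $x$. For $p(x)>0$, put $q(x)=\Pr\{K=g(x)\,|\,V=v(x)\}$, so that
\[
\log N-H(K|V)=\sum_x p(x)\log(Nq(x)).
\]
The terms with $x\notin T$ contribute at most $\tau\log N$. For $x\in T$, we use $\log t\le(t-1)\log e$. Any other point shares the value $g(x)$ with probability $1/N$, so
\[
\mathbb E_g[Nq(x)-1]\le\frac{Np(x)}{P_V(v(x))}\le\frac{N2^{-n(h-\epsilon)}}{P_V(v(x))}.
\]
The sum $\sum_x p(x)/P_V(v(x))$ counts the possible values of $V$, so it is at most $\prod_iN_i\le2^{m+n(R(M)+3m\epsilon)}$. Hence
\[
\mathbb E_g[\log N-H(K|V)]\le\tau\log N+2^{m-n\epsilon}\log e.
\]

The error probability and $\log N-H(K|V)$ are nonnegative, and their sum has an exponentially small average. Fix functions for which the sum is at most its average. Since $\epsilon$ is arbitrarily small, the lemma follows.
\end{pf}

\section{A Pair-wise Independent Network}

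From now on $X_i=(Y_{i,j}:j\ne i)$, and the pairs $(Y_{i,j},Y_{j,i})$, $i<j$, are mutually independent. Define
\[
w_{ij}=I(Y_{i,j};Y_{j,i}),\qquad c(B)=\sum_{i\in B,\ j\notin B}w_{ij},
\]
and
\[
r_i=\sum_{j\ne i}\Big[H(Y_{i,j})-\frac{w_{ij}}2\Big]=H(X_i)-\frac12\sum_{j\ne i}w_{ij}.
\]

\begin{lemma}
For every $B\subseteq M$,
\begin{equation}
H(X_B)=r(B)+\tfrac12c(B). \label{identity}
\end{equation}
\end{lemma}

\begin{pf}
By independence, both sides are sums over the pairs $\{i,j\}$. A pair inside $B$ contributes $H(Y_{i,j})+H(Y_{j,i})-w_{ij}$ to each side. A pair with $i\in B$ and $j\notin B$ contributes $H(Y_{i,j})$ to each side. The remaining pairs contribute nothing.
\end{pf}

Since $c(M)=0$ and $c(B^c)=c(B)$, the identity gives $H(X_M)=r(M)$, and then
\[
I(X_B;X_{B^c})=c(B),\qquad H(X_B|X_{B^c})=r(B)-\tfrac12c(B).
\]
We substitute these into Lemmas 1 and 2, with $R_i=r_i-s_i$.

\begin{corollary}
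In a pair-wise independent network:

i) If both $B$ and $B^c$ meet $A$, then $C_{SK}(A)\le c(B)$.

ii) If real numbers $s_1,\dots,s_m$ satisfy
\begin{equation}
s(B)\le\tfrac12c(B)\quad\text{whenever }A\not\subseteq B, \label{criterion}
\end{equation}
then $C_{SK}(A)\ge s(M)$.
\end{corollary}

It remains to choose the numbers $s_i$ in each of the two cases.

\section{The Broadcast Case}

Here only the pairs containing terminal 1 are correlated, and every terminal needs the key.

\begin{proposition}
If $w_{ij}=0$ for all distinct $i,j\ge2$, then
\[
C_{SK}(M)=\min_{2\le i\le m}I(Y_{1,i};Y_{i,1}).
\]
\end{proposition}

\begin{pf}
Call the minimum $\lambda$. Corollary 1 i) with $B=\{i\}$, $i\ge2$, gives $C_{SK}(M)\le\lambda$. Set $s_i=\lambda/2$ for $i\ge2$, and choose $s_1$ so that $s(M)=\lambda$. Let $B\ne M$. If $1\notin B$, then $s(B)=|B|\lambda/2\le c(B)/2$. If $1\in B$, then
\[
s(B)=\lambda-|B^c|\lambda/2\le\lambda/2\le c(B)/2.
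\]
Thus (\ref{criterion}) holds, and $C_{SK}(M)\ge\lambda$.
\end{pf}

\section{The Sub-group Key Case}

Now the weights are arbitrary, and $A=\{1,m\}$.

\begin{proposition}
In every pair-wise independent network,
\[
C_{SK}(\{1,m\})=\min_{B:\ 1\in B,\ m\notin B}\ \sum_{i\in B,\ j\notin B}I(Y_{i,j};Y_{j,i}).
\]
\end{proposition}

\begin{pf}
Call the minimum $\lambda$. Corollary 1 i) gives $C_{SK}(A)\le\lambda$. Set $s_1=s_m=\lambda/2$, and $s_i=0$ otherwise. If $B$ contains neither 1 nor $m$, then $s(B)=0\le c(B)/2$. If it contains exactly one of them, then $s(B)=\lambda/2\le c(B)/2$. Thus (\ref{criterion}) holds, and $C_{SK}(A)\ge s(M)=\lambda$.
\end{pf}

This completes the proof of both formulas. Note that a helper's rate $r_i$ depends only on its own links. The two designated terminals need one further number, $\lambda$, to set their rates.

\begin{example}
Let $m=4$, and let each of the pairs $\{1,2\}$, $\{2,4\}$, $\{1,3\}$, $\{3,4\}$ share one uniform bit. Then every $r_i$ equals 1 and $\lambda=2$, so the rates are $(0,1,1,0)$. They are attained when each helper announces the XOR of its two bits. Terminals 1 and 4 then know all four bits, and the two bits of terminal 1 remain secret.
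\end{example}

\section{Starting from Pair-wise Keys}

The protocols of \cite{YeRez07} use only XOR operations once pair-wise keys are in place. This feature can be kept. We use the linear hashing argument of \cite[Theorem 1]{NitNar10} with the rates found above.

\begin{proposition}
Suppose that each pair $\{i,j\}$ shares $w_{ij}$ uniform bits, all bits being independent, and that (\ref{criterion}) holds. After one round of announced parities, the terminals in $A$ can obtain, without error, at least $s(M)-m(m+2)$ uniform bits that are exactly independent of the announcements.
\end{proposition}

\begin{pf}
Let $R_i=r_i-s_i$. Terminal $i$ announces $b_i=\lceil R_i\rceil+m+1$ independently and uniformly chosen parities of its bits. For a nonzero assignment of all the bits, let $B$ be the set of terminals that hold a 1. The assignment is supported on the bits with both holders in $B$. If $A\not\subseteq B$, the number of those bits is $H(X_B|X_{B^c})\le R(B)$. So at most $2^{R(B)}$ assignments give this $B$, and each has all parities zero with probability $2^{-b(B)}\le2^{-R(B)-m-1}$.

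Summing over $B$, with probability at least $1/2$ no nonzero assignment both has zero parities and vanishes at a terminal of $A$. Fix such parities. Every terminal in $A$ then recovers all the bits by Gaussian elimination. As the key, take coordinates that extend a basis of the announced parities to a basis of all linear forms. These coordinates are uniform and independent of the announcements, and there are at least $r(M)-b(M)\ge s(M)-m(m+2)$ of them.
\end{pf}

For a general pair-wise independent source, first apply Lemma 2 to each pair, with rates $H(Y_{i,j}|Y_{j,i})$ and $H(Y_{j,i}|Y_{i,j})$. This gives binary keys with rates arbitrarily close to $w_{ij}$. Let $W$ be these keys, $\ell$ their total length, and $V_0$ the messages used. Independence of the pairs gives $H(W|V_0)=\ell-o(1)$.

Now apply the scheme of Proposition 3 to $W$, with the key lengths as weights and the $s_i$ chosen as in Section IV or V. Let $F$ be the parities of $W$, and $\rho$ their rank. The key $K$ has $\ell-\rho$ bits, and $(K,F)$ determines $W$. Hence
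\[
H(K|F,V_0)\ge H(W|V_0)-\rho=\ell-\rho-o(1).
\]
The terminals compute the parities from their own copies of the keys, which are wrong with exponentially small probability. By Fano's inequality, this lowers the conditional entropy by at most $o(1)$. Thus pair-wise keys followed by one round of parities also approach the capacities in Propositions 1 and 2.

\end{document}
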